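# The Size of the Set Where Smooth Fit Fails in Impulse Control of Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu [*SIAM J. Control Optim.*, 48 (2009), pp. 594–617] proved that the value function of an impulse control problem in $\mathbb R^n$ is $C^1$ when the diffusion is strictly elliptic. We study degenerate diffusions with bounded smooth coefficients, under their assumptions on the costs and the discount rate. Suppose that the noise satisfies a uniform Hörmander condition of step $s\ge2$ and that the running cost has $2-2/s$ derivatives in the Hölder sense. We prove that the value function is then differentiable outside a set of zero $(n-1)$-dimensional measure. For $n\ge4$ and $s\ge3$ the exponent is optimal: below it, smooth fit can fail on a part of the free boundary of positive measure. The dimension is also optimal: every diffusion that degenerates on an open set admits a smooth running cost and a transaction cost for which the exceptional set has dimension at least $n-1$.

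**Key words.** stochastic impulse control, smooth fit, degenerate diffusion, Hörmander condition, semiconcavity, Hausdorff measure

**AMS subject classifications.** 49N25, 49N60, 35H10, 93E20

## 1. Introduction

This paper concerns the differentiability of the value function in the following problem. A controller shifts an $n$-dimensional diffusion by amounts $\xi_i$ at stopping times $\tau_i$, so that

$$X(t)=x+\int_0^t\mu(X)\,dt'+\int_0^t\sigma(X)\,dW+\sum_{\tau_i\le t}\xi_i. \tag{1.1}$$

Given a running cost $f$, a transaction cost $B$, and a discount rate $r$, the value function is

$$u(x)=\inf\ \mathbb E\Big(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_i e^{-r\tau_i}B(\xi_i)\Big). \tag{1.2}$$

The smooth-fit principle asserts that $u$ has no kink where the region of waiting meets the region of acting. It supplies the boundary conditions from which optimal policies are usually computed.

For strictly elliptic diffusions the principle is well understood. Following Bensoussan and Lions [5], Guo and Wu [12] proved that $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$, with $f$ Lipschitz and no smoothness required of $B$. Their key observation is that optimal impulses land well inside the continuation region, so that regularity there can be carried back to the action region. The result was extended to jump diffusions in [8, 4], and $C^{1,1}$ estimates for the classical problem appear in [15].

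Less is known when there are fewer sources of noise than state variables. Federico, Ferrari, and Rosestolato [11] showed that a semiconcave value function is differentiable along the range of $\sigma$. For the obstacle problem in Carnot groups, Danielli, Garofalo, and Salsa [7] obtained optimal regularity in the same directions. For optimal stopping, De Angelis and Peskir [9] proved full differentiability at boundary points that are assumed to be probabilistically regular. These results leave open how large the set $\Sigma$ of points of nondifferentiability of $u$ can be. The relevant measure is $\mathcal H^{n-1}$, since smooth fit is imposed along a hypersurface.

**Our work.** Under assumptions (A1)–(A4) below we prove four results.

1. If the columns of $\sigma$ satisfy a uniform Hörmander condition of step $s$ and $f$ has $2-2/s$ derivatives, then $\mathcal H^{n-1}(\Sigma)=0$ (Theorem 3.1). For $s=2$ this asks only that $f$ be Lipschitz, as in [12].
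2. The set $\Sigma$ need not be empty. For $B(\xi)=K+k|\xi|$, a smooth running cost can produce a kink at any prescribed point where $\sigma\sigma^{\mathsf T}$ is singular (Theorem 4.1).
3. The dimension $n-1$ cannot be lowered. If $\sigma\sigma^{\mathsf T}$ is singular on an open set, then $\dim_H\Sigma\ge n-1$ for some smooth $f$ and some $B$ (Theorem 4.2).
4. The exponent $2-2/s$ cannot be lowered when $n\ge4$ and $s\ge3$. For each smaller exponent there are $\sigma$, $f$, and $B$ such that the kinks on the free boundary have positive $\mathcal H^{n-1}$ measure (Theorem 5.1).

Thus, for the costs allowed in [12], smooth fit holds almost everywhere on every hypersurface in step two, and this can fail in step three. The last example uses the observation of Guo and Wu in reverse: impulses carry the *roughness* of $u$ from one degenerate region to another.

## 2. Formulation and assumptions

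### 2.1. Model formulation

Let $n\ge2$, and let $W$ be a standard Brownian motion of any finite dimension, with its augmented filtration $(\mathcal F_t)$. A control is admissible if the stopping times $\tau_1\le\tau_2\le\cdots$ tend to infinity almost surely and each $\xi_i$ is $\mathcal F_{\tau_i}$-measurable. The infimum in (1.2) is over such controls. We write $X^x$ for the uncontrolled process started at $x$, and $P_t$ for its semigroup. Discounted quantities are zero at infinite times.

### 2.2. Assumptions and notations

The following conditions are in force throughout, and all the examples satisfy them.

**(A1)** $\mu,\sigma\in C_b^\infty$; that is, they are bounded together with all their derivatives. Their Lipschitz constants are $C_\mu$ and $C_\sigma$, with the Frobenius norm on matrices.

**(A2)** $f$ is nonnegative and Lipschitz.

**(A3)** $B$ is continuous away from $0$, $B(\xi)\to\infty$ as $|\xi|\to\infty$, $K:=\inf B>0$, and $B-K$ is subadditive.

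**(A4)** $r>\lambda_0:=2C_\mu+C_\sigma^2$.

Conditions (A2)–(A4) are those of [12]. The next condition is imposed only where stated. Let $\sigma_I$ run over the iterated Lie brackets of the columns $\sigma_i$ of $\sigma$, the columns themselves having length $|I|=1$.

**(H$_s$)** There is $c>0$ such that $\sum_{|I|\le s}(\sigma_I(x)\cdot e)^2\ge c|e|^2$ for all $x,e\in\mathbb R^n$.

With $A=\frac12\sigma\sigma^{\mathsf T}$, put

$$\mathcal L\varphi=-\operatorname{tr}(AD^2\varphi)-\mu\cdot D\varphi+r\varphi,\qquad \mathcal M\varphi(x)=\inf_\xi\big(\varphi(x+\xi)+B(\xi)\big).$$

The continuation and action regions are $\mathcal C=\{u<\mathcal Mu\}$ and $\mathcal A=\{u=\mathcal Mu\}$. We write $D^+\varphi(x)$ for the Fréchet superdifferential, $\Pi_x$ for the orthogonal projection onto $\ker\sigma(x)^{\mathsf T}$, and

$$\delta_h^2\varphi(x)=\varphi(x+h)+\varphi(x-h)-2\varphi(x),\qquad \omega(\rho)=\rho^2\log(e+1/\rho).$$

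A locally Lipschitz function is *log-semiconcave* if $\delta_h^2\varphi\le C\omega(|h|)$ for all $h$.

The class $\mathrm{Lip}_1$ consists of the Lipschitz functions. For $1<\beta<2$, the class $\mathrm{Lip}_\beta$ consists of the Lipschitz functions whose gradient is uniformly $(\beta-1)$-Hölder continuous. Mollifiers are smooth, even, nonnegative, and compactly supported.

### 2.3. Preliminary results

We use the following facts from [12, sections 2 and 3 and Appendix A], none of which needs ellipticity. The functions $u$ and $\mathcal Mu$ are Lipschitz, and $u$ is a viscosity solution of $\max(\mathcal Lu-f,u-\mathcal Mu)=0$. Moreover,

$$u(x)=\inf_\tau\mathbb E\Big(\int_0^\tau e^{-rt}f(X^x(t))\,dt+e^{-r\tau}\mathcal Mu(X^x(\tau))\Big), \tag{2.1}$$

and, for fixed $x$,

$$u(x)\le \mathbb E\,u(X^x(t))+O(t)\quad\text{as }t\downarrow0. \tag{2.2}$$

For any $\varphi$ bounded below, (A3) gives

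$$\mathcal M\varphi(x)\le\mathcal M\varphi(x+\xi)+B(\xi)-K. \tag{2.3}$$

The first lemma is a version of [11, Theorem 2.3] that does not assume semiconcavity.

**Lemma 2.1.** *If $p,p'\in D^+u(x)$, then $\sigma(x)^{\mathsf T}(p-p')=0$.*

*Proof.* We have

$$u(x+h)\le u(x)+\tfrac12(p+p')\cdot h-\tfrac12|(p-p')\cdot h|+o(|h|),$$

with a remainder bounded by $C|h|$ for all $h$. Take $h=X^x(t)-x$. Its mean is $O(t)$, and it equals $\sigma(x)W(t)+O(t)$ in $L^2$. Insert this in (2.2), divide by $\sqrt t$, and let $t\downarrow0$. The result is $\mathbb E|(p-p')\cdot\sigma(x)W(1)|\le0$. ∎

**Lemma 2.2.** *Let $r'>\lambda_0$. Suppose that $\varphi$ is $L$-Lipschitz and $\delta_h^2\varphi\le\varpi(|h|)$, where $\varpi\ge0$ is nondecreasing and $\varpi(\rho)/\rho^2$ is nonincreasing. For every stopping time $\tau$, the function $\varphi_\tau(x)=\mathbb E\,e^{-r'\tau}\varphi(X^x(\tau))$ is $L$-Lipschitz, and*

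$$\delta_h^2\varphi_\tau\le2\varpi(|h|)+CL|h|^2,$$

*with $C$ independent of $\tau$ and $\varphi$.*

*Proof.* Put $\Delta_1=\frac12(X^{x+h}-X^{x-h})$ and $\Delta_2=X^{x+h}+X^{x-h}-2X^x$. The drift of $|\Delta_1|^2$ is at most $\lambda_0|\Delta_1|^2$. Localization and Fatou's lemma give

$$\mathbb E\,e^{-r'\tau}|\Delta_1(\tau)|^2+(r'-\lambda_0)\,\mathbb E\int_0^\tau e^{-r't}|\Delta_1|^2dt\le|h|^2.$$

This implies the Lipschitz bound.

The drift and diffusion coefficients of $\Delta_2$ are bounded by $C_\mu|\Delta_2|+C|\Delta_1|^2$ and $C_\sigma|\Delta_2|+C|\Delta_1|^2$, respectively. Hence $R=|\Delta_2|^2+|\Delta_1|^4+|h|^4$ has drift at most $\lambda_0R+C\sqrt R\,|\Delta_1|^2$. By concavity, $\sqrt R$ has drift at most $\frac12\lambda_0\sqrt R+C|\Delta_1|^2$. It follows that $\mathbb E\,e^{-r'\tau}|\Delta_2(\tau)|\le C|h|^2$.

To conclude, take discounted expectations in

$$\varphi(X^{x+h})+\varphi(X^{x-h})-2\varphi(X^x)\le\varpi(|\Delta_1|)+L|\Delta_2|\le\varpi(|h|)\Big(1+\frac{|\Delta_1|^2}{|h|^2}\Big)+L|\Delta_2|.\qquad∎$$

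## 3. Regularity of the value function

**Theorem 3.1** (smooth fit almost everywhere). *Assume (H$_s$) with $s\ge2$, and let $f\in\mathrm{Lip}_{2-2/s}$. Then*

$$\mathcal H^{n-1}(\Sigma)=0.$$

*The gradient $Du$ is continuous on $\mathbb R^n\setminus\Sigma$. At each point of $\mathcal A\setminus\Sigma$, the function $\mathcal Mu$ is differentiable and $Du=D\mathcal Mu$.*

We first show that $u$ is log-semiconcave. This places $\Sigma$ on countably many Lipschitz graphs, to which the noise is tangent at almost every kink. We then show that the graphs are regular enough for tangency to pass to Lie brackets. The quoted results (Q1)–(Q3) are stated in the appendix.

### 3.1. Semiconcavity

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, $u$ and $\mathcal Mu$ are log-semiconcave.*

*Proof. Step 1.* Let $H=\int_0^\infty e^{-rt}P_tf\,dt$, which is Lipschitz by Lemma 2.2. We claim that

$$|\delta_h^2H|\le C\omega(|h|). \tag{3.1}$$

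Let $\beta=2-2/s$ and $0<t\le1$. Mollify $f$ at scale $\varepsilon=t^{s/2}$, so that $|f-f_\varepsilon|\le C\varepsilon^\beta$ and $|D^2f_\varepsilon|\le C\varepsilon^{\beta-2}$. Apply Lemma 2.2 to $\pm f_\varepsilon$ and (Q1) to $f-f_\varepsilon$. This gives

$$|\delta_h^2P_tf|\le C(\varepsilon^{\beta-2}+t^{-s}\varepsilon^\beta)|h|^2\le C|h|^2/t.$$

Also $|\delta_h^2P_tf|\le C|h|$. The minimum of these two bounds has integral at most $C\omega(|h|)$ over $(0,1)$. For $t\ge1$, Lemma 2.2 applied to $\pm P_1f$, with $\lambda_0<r'<r$, gives $|\delta_h^2P_tf|\le Ce^{r't}|h|^2$. This proves (3.1).

*Step 2.* We follow the translation argument of [12, 8]. Given $x$ and $0<\varepsilon<K/2$, choose $y=x+\xi$ with $u(y)+B(\xi)\le\mathcal Mu(x)+\varepsilon$. By (2.3), $\mathcal Mu(y)-u(y)\ge K/2$. Hence $\mathcal C$ contains the ball about $y$ of some radius $\rho_0$ independent of $x$ and $\varepsilon$.

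In this ball $u$ and $H$ are viscosity solutions of $\mathcal Lw=f$. By (Q2), $v=u-H$ is smooth there and $\mathcal Lv=0$. Test this equation against a fixed bump function centered at $y$ and integrate by parts once. Since $v$ is globally Lipschitz and $r>0$, we obtain $|v|\le C$ on the ball. Then (Q2) bounds $D^2v$ on the ball of half the radius, uniformly in $y$. Therefore

$$\delta_h^2\mathcal Mu(x)\le\delta_h^2u(y)+2\varepsilon\le C\omega(|h|)+2\varepsilon\qquad(|h|<\rho_0/2).$$

Let $\varepsilon\downarrow0$. Larger $h$ are covered by the Lipschitz bound, so $\mathcal Mu$ is log-semiconcave.

*Step 3.* By (2.1),

$$v(x)=\inf_\tau\mathbb E\,e^{-r\tau}(\mathcal Mu-H)(X^x(\tau)).$$

By Lemma 2.2, the functions under the infimum are log-semiconcave with a common constant. Hence so is $v$, and so is $u=v+H$. ∎

### 3.2. Tangency and Lie brackets

The divergence of a Lipschitz vector field vanishes almost everywhere on the zero set of the field. For continuous fields with bounded divergence this is false, as follows from [1]. We need the statement for fields that miss bounded variation by one logarithm.

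**Lemma 3.3.** *Let $\Omega\in L^\infty(\mathbb R^m;\mathbb R^m)$ have compact support. Suppose that $\operatorname{div}\Omega\in L^\infty$ and*

$$\|\Omega(\cdot+h)-\Omega\|_{L^1}\le C|h|\log(e+1/|h|). \tag{3.2}$$

*Then $\operatorname{div}\Omega=0$ almost everywhere on $\{\Omega=0\}$.*

*Proof.* If $m=1$, then $\Omega$ is Lipschitz, so let $m\ge2$. Suppose the conclusion fails. After multiplying $\Omega$ by a constant, we may assume that $S=\{\Omega=0,\ \operatorname{div}\Omega\ge1\}$ has positive measure. By (3.2), the mollifications $\Omega_\rho$ satisfy, for small $\rho$,

$$\|D\Omega_\rho\|_1\le C\log(1/\rho),\qquad\|\Omega_\rho-\Omega\|_1\le C\rho\log(1/\rho).$$

Fix $\vartheta\in(1-1/m,1)$ and put $F_\lambda=\big((|\Omega_\rho|/\lambda)^\vartheta-1\big)^+$. Then

$$\lambda|DF_\lambda|\le(\lambda/|\Omega_\rho|)^{1-\vartheta}\,|D\Omega_\rho|\,\mathbf 1_{\{|\Omega_\rho|>\lambda\}},$$

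and Fubini's theorem gives

$$\int_0^\infty\lambda\|DF_\lambda\|_1\,\frac{d\lambda}\lambda\le C\log(1/\rho).$$

So there is $\lambda=\lambda(\rho)\in[\rho^{1/2},\rho^{1/4}]$ with $\lambda\|DF_\lambda\|_1\le C_1$, where $C_1$ does not depend on $\rho$. For this choice,

$$e_\rho:=\lambda^{-1}|\Omega_\rho-\Omega|+|\operatorname{div}\Omega_\rho-\operatorname{div}\Omega|\longrightarrow0\quad\text{in }L^1.$$

Tile $\mathbb R^m$ by cubes of side $\lambda$, and let $Q(z)$ be the cube containing $z$. The mean of $e_\rho+\mathbf 1_{S^c}$ over $Q(z)$ tends to zero in $L^1(S)$ as a function of $z$. The mean of $\lambda|DF_\lambda|$ over $Q(z)$ is at most $2C_1/|S|$ on at least half of $S$. We can therefore select cubes $z_\rho+\lambda(0,1)^m$ on which the first mean tends to zero and the second stays bounded.

On the unit cube, define $U_\rho(w)=\Omega_\rho(z_\rho+\lambda w)/\lambda$. Then $U_\rho\to0$ in measure, and $(1-\operatorname{div}U_\rho)^+\to0$ in $L^1$. The functions $(|U_\rho|^\vartheta-1)^+$ have gradients bounded in $L^1$ and eventually vanish on half of the cube. By the Sobolev–Poincaré inequality they are bounded in $L^{m/(m-1)}$.

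Thus $U_\rho$ is bounded in $L^{\vartheta m/(m-1)}$, and this exponent exceeds one. Consequently $U_\rho\to0$ in $L^1$, and $\operatorname{div}U_\rho\to0$ in distributions. This contradicts $(1-\operatorname{div}U_\rho)^+\to0$. ∎

Let $g$ be a locally Lipschitz function of $z\in\mathbb R^{n-1}$. For a smooth vector field $Y=(Y',Y_n)$ on $\mathbb R^n$, put

$$\nu_Y=Y_n-Y'\cdot Dg.$$

Here and below, functions on $\mathbb R^n$ are evaluated at $(z,g(z))$. Thus $\nu_Y=0$ means that $Y$ is tangent to the graph. For two such fields we have, in distributions,

$$\operatorname{div}_z(\nu_ZY'-\nu_YZ')=\nu_{[Y,Z]}+\nu_Z\operatorname{div}Y-\nu_Y\operatorname{div}Z. \tag{3.3}$$

For smooth $g$ this follows from the chain rule identities

$$Y'\cdot D\nu_Z-Z'\cdot D\nu_Y=\nu_{[Y,Z]}-\nu_Y\nu_{\partial_nZ}+\nu_Z\nu_{\partial_nY},\qquad\operatorname{div}_zY'=\operatorname{div}Y-\nu_{\partial_nY}.$$

The general case follows by mollifying $g$ and using bounded convergence.

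**Lemma 3.4.** *If $g$ is a difference of two log-semiconcave functions, then $\nu_{[Y,Z]}=0$ almost everywhere on $\{\nu_Y=\nu_Z=0\}$.*

*Proof.* Let $G$ be log-semiconcave and $|h|\le2$, and put

$$R(z,h)=G(z+h)-G(z)-DG(z)\cdot h.$$

By (Q3), $R\le C\omega(|h|)$ almost everywhere. For a nonnegative test function $\zeta$, moving the translation and the derivative onto $\zeta$ shows that $\int\zeta R\,dz=O(|h|^2)$. Hence $\int\zeta|R|\,dz\le C\omega(|h|)$.

Now take $h'=|h|e_i$ in the identity

$$(DG(z+h)-DG(z))\cdot h'=R(z,h+h')-R(z,h)-R(z+h,h').$$

It shows that $DG$ satisfies (3.2) locally. The same then holds for $Dg$, and for $\Omega=\nu_ZY'-\nu_YZ'$. By (3.3), $\operatorname{div}\Omega$ is locally bounded, and it equals $\nu_{[Y,Z]}$ where $\nu_Y=\nu_Z=0$. Apply Lemma 3.3 to $\Omega$ multiplied by cutoff functions. ∎

### 3.3. Proof of Theorem 3.1

By Lemma 3.2 and (Q3), $\Sigma$ is the set where $D^+u$ has more than one element. Suppose that $\mathcal H^{n-1}(\Sigma)>0$. After a permutation of the coordinates, there are rationals $a<b$ and a compact set $E$ with $\mathcal H^{n-1}(E)>0$ such that, for each $x\in E$, the set $D^+u(x)$ contains vectors

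$$(q_a(x),a)\quad\text{and}\quad(q_b(x),b).$$

We may take the diameter of $E$ as small as we wish.

Let $x=(z,t)$ and $x'=(z',t')$ belong to $E$. Add the inequalities of (Q3) for $(q_a(x),a)$ at $x$ and $(q_b(x'),b)$ at $x'$. We get

$$(b-a)(t'-t)\le C|z'-z|+C\omega(|x'-x|).$$

By symmetry and the smallness of $E$, it follows that $|t'-t|\le C|z'-z|$. So $E$ is a Lipschitz graph over a compact set $E'\subset\mathbb R^{n-1}$ of positive measure.

For $c\in\{a,b\}$ and a large constant $C'$, define

$$G_c(w)=\inf_{x=(z,t)\in E}\big\{u(x)-ct+q_c(x)\cdot(w-z)+C'\omega(|w-z|)\big\}.$$

The function $\omega(|\cdot|)$ is log-semiconcave: use its Hessian bound $C\log(e+1/|w|)$ when $|w|\ge2|h|$, and its size otherwise. Hence $G_c$ is log-semiconcave.

By (Q3), $G_c(z)=u(x)-ct$ for $x=(z,t)\in E$. The term indexed by $x$ therefore touches $G_c$ from above at $z$, so $DG_c(z)=q_c(x)$ wherever the gradient exists. Thus the graph of $g=(G_a-G_b)/(b-a)$ contains $E$, and

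$$(b-a)(Dg,-1)=(q_a,a)-(q_b,b)\quad\text{almost everywhere on }E'.$$

Lemma 2.1 gives $\nu_{\sigma_i}=0$ almost everywhere on $E'$. By Lemma 3.4 and induction, $\nu_{\sigma_I}=0$ almost everywhere on $E'$ for every $I$. This contradicts (H$_s$).

The continuity of $Du$ is part of (Q3). For $x\in\mathcal A$ we have $D^+\mathcal Mu(x)\subset D^+u(x)$, so the last assertion follows from (Q3) applied to $\mathcal Mu$. ∎

**Remark 1.** The gain of $2/s$ derivatives behind (3.1) is that of Rothschild and Stein [19]. The formula for $g$ adapts Zajíček's argument for convex functions [20]. That smooth hypersurfaces are almost nowhere tangent to a Hörmander system is due to Derridj [10]; see [2, 3] for surfaces of class $C^2$ or $C^{1,1}$. Lemma 3.2 does not give our graphs that much regularity, and Lemma 3.3 is what allows the endpoint exponent $2-2/s$.

## 4. Failure of smooth fit for smooth running costs

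In this section $\mu$, $\sigma$, and $r$ are given, and we construct the costs.

**Theorem 4.1** (fixed plus proportional cost). *Let $B(\xi)=K+k|\xi|$ with $K,k>0$, let $x_0\in\mathbb R^n$, and let $e$ be a unit vector. There is a nonnegative $f\in C_b^\infty$ such that*

$$\Sigma\supset\{x:(x-x_0)\cdot e=0,\ \sigma(x)^{\mathsf T}e=0\}.$$

*In particular, if $A(x_0)$ is singular, then $x_0\in\Sigma$ for some such $f$.*

**Theorem 4.2** (full dimension). *Suppose that $A$ is singular on a nonempty open set. There are a nonnegative $f\in C_b^\infty$ and a Lipschitz cost $B$ satisfying (A3) such that $\dim_H\Sigma\ge n-1$. If (H$_s$) holds, then for these costs*

$$\dim_H(\Sigma\cap\partial\mathcal C)=n-1\quad\text{and}\quad\mathcal H^{n-1}(\Sigma)=0.$$

### 4.1. Prescribing the value function on a set

Let $\mathcal D$ be the space of uniform limits of functions $\varphi_j\in C_b^2$ for which $\mathcal L\varphi_j$ also converges uniformly. The operator $\mathcal L$ and Dynkin's formula extend to $\mathcal D$.

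**Lemma 4.3.** *Let $B$ be continuous and satisfy (A3). Let $\psi=\psi_0+\psi_1$, where $\psi_0$ is bounded and Lipschitz and $\psi_1\in\mathcal D$. Let $E\subset\mathbb R^n$, and let $\mathcal Z$ be a closed set containing a uniform neighborhood of $E\cup\operatorname{supp}\psi_0$. Suppose that*

(i) *$\psi\le\mathcal M\psi$, with equality on $\mathcal Z$;*

(ii) *$\psi_0(x+h)\ge\psi_0(x)-C_0(|h|^2+|\Pi_xh|)$ for all $x\in E$ and $h\in\mathbb R^n$.*

*Then there are a constant $c_0$ and a running cost $f\ge0$, with $f-\mathcal L\psi_1\in C_b^\infty$, such that*

$$u\le\psi+c_0\ \text{ on }\mathbb R^n,\qquad u=\psi+c_0\ \text{ on }E,\qquad\mathcal Mu=\psi+c_0\ \text{ on }\mathcal Z.$$

*Proof.* Adding a constant to $\psi_1$, we may assume $\mathcal L\psi_1\ge0$ and prove the claim with $c_0=0$. Let $N_\rho$ be the $\rho$-neighborhood of $E\cup\operatorname{supp}\psi_0$, with $\rho$ chosen so that $N_{3\rho}\subset\mathcal Z$. Take $0\le\zeta\in C_b^\infty$ equal to $1$ on $N_{2\rho}$ and to $0$ off $\mathcal Z$. Put

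$$f=\mathcal L\psi_1+F\zeta,$$

where $F$ is a large constant.

*Step 1: the upper bound.* Whenever the state is in $\mathcal Z$, apply a Borel selection of the minimizers in $\mathcal M\psi$. By (2.3) and (i), the new state lies outside $\mathcal Z$. Between interventions we have $\psi=\psi_1$ and $f=\mathcal L\psi_1$ along the path. Dynkin's formula gives

$$\psi(x)=\mathbb E\Big(\int_0^{\tau_j}e^{-rt}f(X)\,dt+\sum_{i\le j}e^{-r\tau_i}B(\xi_i)+e^{-r\tau_j}\psi(X(\tau_j))\Big).$$

Since $\psi$ is bounded and $B\ge K$, this forces $\tau_j\to\infty$ almost surely. So the control is admissible, and $u\le\psi$.

*Step 2: subsolutions.* Suppose that $\varphi\in C_b^2$ is supported in $N_{2\rho}$ and satisfies

$$\psi_0-K\le\varphi\le\psi_0,\qquad\mathcal L\varphi\le F. \tag{4.1}$$

Put $w=\varphi+\psi_1$, so that $\mathcal Lw\le f$. Off $\mathcal Z$ we have $w=\psi$. For $y\in\mathcal Z$, (i) and (2.3) give

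$$w(y)+B(y-x)\ge\mathcal M\psi(y)-K+B(y-x)\ge\mathcal M\psi(x).$$

Hence $\mathcal Mw\ge\mathcal M\psi\ge\psi\ge w$. Dynkin's formula between the interventions of an arbitrary control now yields $w\le u$. With Step 1, this also gives $\mathcal Mu=\mathcal M\psi$.

*Step 3: the barrier.* Mollify $\psi_0$ at a small scale, and subtract $K/2$ times a cutoff equal to $1$ on $N_\rho$. This produces $\varphi^0\in C_b^\infty$, supported in $N_{2\rho}$, with $\psi_0-K\le\varphi^0\le\psi_0$.

For $x\in E$ and small $\varepsilon>0$, define

$$\Psi(x+h)=(|h|^2,\Pi_xh,\varepsilon),\qquad\Gamma=|\Psi|.$$

Because $\Pi_x\sigma(x)=0$, we have $|D\Psi\,\sigma|\le C|h|$ at $x+h$. Also $\Gamma\ge|h|^2$. Therefore, for $|h|\le1$,

$$|D\Gamma|\le C,\qquad|\operatorname{tr}(AD^2\Gamma)|\le C+|D\Psi\,\sigma|^2/\Gamma\le C,$$

uniformly in $x$ and $\varepsilon$.

Let $0\le\chi\le1$ be a bump function of small fixed radius, centered at $x$, with $\chi(x)=1$. Put

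$$\varphi=\chi\,(\psi_0(x)-2C_0\Gamma)+(1-\chi)\varphi^0.$$

By (ii) and the bounds above, (4.1) holds with one $F$ for all $x\in E$ and all small $\varepsilon$. Step 2 gives $u(x)\ge\psi(x)-2C_0\varepsilon$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 4.1.* Put $t=(x-x_0)\cdot e$ and $\bar\psi=-k\min(|t|,3)$. Choose an even Lipschitz function $\psi$ of $t$, smooth for $t\ne0$ and constant for large $|t|$, such that

$$\bar\psi-K\le\psi\le\bar\psi,\qquad\psi=\bar\psi\ \text{ for }|t|\le1,\qquad\psi=\bar\psi-K\ \text{ for }|t|=2.$$

Since $\bar\psi$ is $k$-Lipschitz, $\mathcal M\psi\ge\bar\psi\ge\psi$. On $\mathcal Z=\{|t|\le1\}$, equality is attained by moving parallel to $e$ to the nearer of the planes $t=\pm2$.

Let $\psi_1$ be a smooth function of $t$ that equals $\psi$ for $|t|\ge1/2$, and put $\psi_0=\psi-\psi_1$. Let $E$ be the set in the theorem. For $x\in E$ we have $|e\cdot h|\le|\Pi_xh|$, so (ii) holds. Lemma 4.3 gives

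$$u(x+h)\le u(x)-k|e\cdot h|\qquad(x\in E,\ |h|\le1).$$

Hence $E\subset\Sigma$. ∎

**Remark 2.** For the step-two fields $\partial_1$ and $\cos x_1\,\partial_2+\sin x_1\,\partial_3$ in $\mathbb R^3$, Theorem 4.1 gives kinks along the line $x_1=x_3=0$. If one coordinate carries no noise, it gives a whole hyperplane of kinks, whatever the drift. So brackets with the drift cannot be counted in (H$_s$).

### 4.2. Kinks produced by a distant target

The remaining examples share one construction. Its ingredients are:

- a compact set $E$ and an exponent $\gamma\in(1,2]$;
- Lipschitz maps $p,\ell:E\to\mathbb R^n$ with $\sigma^{\mathsf T}p=\sigma^{\mathsf T}\ell=0$ on $E$;
- a function $T\in C^1(\mathbb R^n)$ and a continuous map $y:E\to\mathbb R^n$.

Write $Q_x(h)=|h|^2+|\ell(x)\cdot h|^\gamma$. We require, for some $C,c>0$,

$$|p(x)\cdot(x'-x)|\le CQ_x(x'-x)\qquad(x,x'\in E), \tag{4.2}$$

$$T(y(x)+h)\ge T(y(x))+p(x)\cdot h+cQ_x(h)\qquad(x\in E,\ h\in\mathbb R^n). \tag{4.3}$$

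Fix $K>0$ and $y^\circ\notin E$. Let $\Theta$ be smooth and nondecreasing, with $\Theta(t)=t$ for $t\le-2K$ and $\Theta(t)=0$ for $t\ge-K$. Put

$$T_\varepsilon=\varepsilon\,T\Big(\frac{\cdot-y^\circ}\varepsilon\Big)-\frac{5K}2,\qquad\psi_1=\Theta(T_\varepsilon). \tag{4.4}$$

By (4.3), $T$ grows at least quadratically. So $\psi_1$ is supported within distance $O(\sqrt\varepsilon)$ of $y^\circ$.

**Proposition 4.4.** *Assume (4.2) and (4.3). Suppose that $\psi_1\in\mathcal D$ and that $\mathcal L\psi_1$ is Lipschitz for all small $\varepsilon$. Then, for some $\varepsilon$, there are a Lipschitz cost $B$ satisfying (A3) and a running cost $f\ge0$, with $f-\mathcal L\psi_1\in C_b^\infty$, such that*

$$\{x\in E:p(x)\ne0\}\subset\Sigma\cap\mathcal A.$$

*Under (H$_s$), this set is contained in $\partial\mathcal C$.*

*Proof. Step 1: the obstacle.* Put $y_\varepsilon(x)=y^\circ+\varepsilon y(x)$ and $\xi(x)=y_\varepsilon(x)-x$. Define

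$$\phi_x(w)=T_\varepsilon(w+\xi(x))-T_\varepsilon(y_\varepsilon(x)),\qquad\phi=\min_{x\in E}\phi_x,\qquad\psi_0=\min(0,\phi).$$

By (4.3), $D\phi_x(x)=p(x)$ and

$$\phi_x(w)\ge p(x)\cdot(w-x)+\Lambda Q_x(w-x),\qquad\Lambda=c\,\varepsilon^{1-\gamma}. \tag{4.5}$$

Thus $\psi_0\ge-C/\Lambda$, and $\psi_0$ vanishes at distance more than $C/\Lambda$ from $E$.

Fix a compact neighborhood $\mathcal Z$ of $E$ that omits $y^\circ$. For small $\varepsilon$, the interior of $\mathcal Z$ contains $\operatorname{supp}\psi_0$, the set $\mathcal Z$ misses $\operatorname{supp}\psi_1$, and

$$\psi_0\ge-K,\qquad T_\varepsilon\ge-3K,\qquad T_\varepsilon(y_\varepsilon(x))\le-2K\quad(x\in E).$$

The function $\psi=\psi_0+\psi_1$ is Lipschitz, say with constant $L$, and takes values in $[-3K,0]$.

*Step 2: condition* (ii). Let $x,x'\in E$ and $h\in\mathbb R^n$, and put $h'=x+h-x'$. Since $p$ and $\ell$ are Lipschitz and lie in $\ker\sigma^{\mathsf T}$,

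$$|p(x')\cdot h|+|\ell(x')\cdot h|\le C|\Pi_xh|+C|h'-h|\,|h|.$$

By (4.2) and the inequality $t^\gamma\le t+t^2$,

$$|p(x')\cdot(h'-h)|\le CQ_{x'}(h')+C|h|^2+C|\ell(x')\cdot h|.$$

Combining these bounds with (4.5), we find $C_0$, independent of $\varepsilon$, such that

$$\phi_{x'}(x+h)\ge(\Lambda-C_0)Q_{x'}(h')-C_0(|h|^2+|\Pi_xh|).$$

Fix $\varepsilon$ so small that also $\Lambda>C_0$. Then $\psi_0=0$ on $E$, condition (ii) holds, and

$$\phi_{x'}(x)>0\quad\text{for distinct }x,x'\in E. \tag{4.6}$$

*Step 3: the cost.* Define

$$m(\xi)=\sup_w\big(\psi(w)-\psi(w+\xi)\big),\qquad b_0=\max(K,m-K),\qquad b(\xi)=\min(L|\xi|,b_0(\xi)).$$

The function $b_0$ is $L$-Lipschitz and takes values in $[K,2K]$. So $b_0(\xi+\xi')$ is at most $b_0(\xi)+b_0(\xi')$ and at most $b_0(\xi)+L|\xi'|$. It follows that $b$ is subadditive. Hence, for any $k_0>0$,

$$B(\xi)=K+\max(b(\xi),k_0|\xi|)$$

satisfies (A3). Since $m(\xi)\le L|\xi|$, we have $B\ge m$, which means $\psi\le\mathcal M\psi$.

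Choose $k_0$ so that $k_0|\xi|\le K$ for all displacements $\xi$ from $\mathcal Z$ to $\operatorname{supp}\psi_1$. For such $\xi$, we have $B(\xi)=m(\xi)$ whenever $m(\xi)\ge2K$. To verify (i), it suffices to find for each $w\in\mathcal Z$ such a displacement with

$$\psi(w)-\psi(w+\xi)=m(\xi)\ge2K. \tag{4.7}$$

If $\psi(w)=0$, move to a minimum point of $\psi$. Otherwise $\psi(w)=\phi_x(w)<0$ for some $x\in E$, and we take $\xi=\xi(x)$. Then $T_\varepsilon(w+\xi)<-2K$, so

$$\psi(w)-\psi(w+\xi)=-T_\varepsilon(y_\varepsilon(x))\ge2K.$$

No point $w'$ gives a larger difference. If $\psi(w'+\xi)\ge-2K$, the difference is at most $2K$. If not, then $\psi(w'+\xi)=T_\varepsilon(w'+\xi)$, and we use $\psi(w')\le\phi_x(w')$. This proves (4.7).

*Step 4: the kinks.* Apply Lemma 4.3. It gives $E\subset\mathcal A$. Near $x\in E$ we have $u-c_0\le\min(0,\phi_x)$, with equality at $x$. So $D^+u(x)$ contains both $0$ and $p(x)$, and $x\in\Sigma$ if $p(x)\ne0$.

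Finally, assume (H$_s$), and suppose that such an $x$ is interior to $\mathcal A$. Then $u-c_0=\min(0,\phi)$ near $x$. By (4.6), only indices $x'$ close to $x$ attain the minimum defining $\phi$ there, and the corresponding gradients are close to $p(x)$. So, after a rotation, $\{\phi=0\}$ is a Lipschitz graph near $x$.

At a point $w$ of this graph, take a minimizing index $x'$. Both $0$ and $q=D\phi_{x'}(w)\ne0$ lie in $D^+u(w)$. Since $\phi_{x'}\ge0$ on the graph and $\phi_{x'}(w)=0$, the vector $q$ is normal to the graph wherever a tangent plane exists. By Lemma 2.1, every $\nu_{\sigma_i}$ vanishes almost everywhere on an open set. By (3.3), so does every $\nu_{\sigma_I}$, contrary to (H$_s$). ∎

*Proof of Theorem 4.2.* On some ball, $A$ has constant rank less than $n$. After shrinking the ball and rotating coordinates, we find there a smooth unit field $\theta$ with $\sigma^{\mathsf T}\theta=0$ and $\theta_n\ge1/2$. The fields $Y_i=e_i-(\theta_i/\theta_n)e_n$, $i<n$, are orthogonal to $\theta$.

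Fix $0<\lambda<1/2$ and any smaller ball, with center $x^0$. For small $\rho>0$ and digits $d^j\in\{0,1\}^{n-1}$, define

$$x^{j+1}=x^j+\rho\lambda^j\sum_{i<n}d_i^j\,Y_i(x^j).$$

The limits of these sequences form a compact subset $E_\lambda$ of the smaller ball. Its projection to $\mathbb R^{n-1}$ is a product of Cantor sets, so

$$\dim_HE_\lambda\ge(n-1)\frac{\log2}{\log(1/\lambda)}.$$

Suppose that the digits of $x,x'\in E_\lambda$ first differ at index $j$. Then $|x-x'|\ge c\lambda^j$. The steps from that index on have total length $O(\lambda^j)$, and each is orthogonal to $\theta$ at a point within $O(\lambda^j)$ of $x$. Hence

$$|\theta(x)\cdot(x'-x)|\le C\lambda^{2j}\le C'|x'-x|^2.$$

Take such sets $E_l$, with $\lambda_l\uparrow1/2$ and constants $C_l'$, in disjoint closed balls that converge to a point $x^*$ outside all of them. Put $E=\{x^*\}\cup\bigcup_lE_l$. Define $p(x^*)=0$ and

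$$p=a_l\theta\ \text{ on }E_l,\qquad a_l=\min\{1,\ 1/C_l',\ \operatorname{dist}(E_l,E\setminus E_l)\}.$$

Then $p$ is Lipschitz, and (4.2) holds with $\ell=0$ and $\gamma=2$. Condition (4.3) holds with $T(y)=|y|^2$ and $y(x)=p(x)/2$, and $\psi_1$ is smooth. Proposition 4.4 gives $\bigcup_lE_l\subset\Sigma$. Under (H$_s$) these points lie on $\partial\mathcal C$, and Theorem 3.1 supplies the upper bound. ∎

## 5. Optimality of the exponent

**Theorem 5.1** (failure on a set of positive area). *Let $n\ge4$, $s\ge3$, and $1\le\beta<2-2/s$, and take $\mu=0$. There is $\sigma\in C_b^\infty$ satisfying (H$_s$) with the following property. For every $r$ as in (A4), there are a bounded nonnegative $f\in\mathrm{Lip}_\beta$ and a Lipschitz cost $B$ satisfying (A3) such that*

$$\mathcal H^{n-1}(\Sigma\cap\partial\mathcal C)>0.$$

Increasing $\beta$, we may assume $\beta>1$. Fix $\alpha$ and $\gamma$ with

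$$1+\alpha=\beta+2/s<\gamma<2.$$

For a small $\varepsilon_0>0$, put $\varepsilon_j=\varepsilon_0j^{-2}$ for $j\ge1$, and

$$\mathcal B=\{a\in\mathbb R:\operatorname{dist}(2^ja,\mathbb Z)\ge\varepsilon_j\text{ for all }j\ge1\}.$$

This set is closed and symmetric, and $|[0,1]\setminus\mathcal B|\le C\varepsilon_0$. The next two lemmas provide (4.2) and (4.3), respectively.

**Lemma 5.2.** *For small $\varepsilon_0$ there are a compact set $E'\subset[0,1]^3\cap\{z_3\in\mathcal B\}$ of positive measure and a continuous function $g:E'\to\mathbb R$ such that*

$$|g(z+h)-g(z)-z_3h_2|\le C\big(|h|^2+|h_3-z_1h_2|^\gamma\big)\qquad(z,\ z+h\in E'). \tag{5.1}$$

*Proof.* Choose $\kappa\in(0,1/2]$ with $\gamma(1+\kappa)<2+\kappa$. Put $b_j=4^{-j}$ and $c_j=b_j^{1+\kappa}$, so that $b_j^2\le c_j/2$ for $j\ge1$. For each $j\ge1$, the slanted cells

$$\{\zeta+h:\ |h_1|\le b_j,\ |h_2|\le b_j,\ |h_3-\zeta_1h_2|\le c_j\},\qquad\zeta\in2b_j\mathbb Z^2\times2c_j\mathbb Z,$$

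tile $\mathbb R^3$. The *core* of a cell is its image under the homothety of ratio $1-\varepsilon_j$ about its center.

Let $E'$ consist of the points $z\in[0,1]^3$ with $z_3\in\mathcal B$ that lie in a core of every generation. It is compact, and its complement in the cube has measure at most $C\varepsilon_0$. So $|E'|>0$ for small $\varepsilon_0$.

For $z\in E'$, let $z^j$ be the center of its cell of generation $j$, and put $z^0=0$. Define $g(z)$ as the integral of the form $w_3\,dw_2$ along the polygonal path $z^0,z^1,z^2,\dots$, which has finite length and ends at $z$.

Let $z'=z+h$ be another point of $E'$, and let $j+1$ be the first index at which the two sequences of centers differ. Up to sign,

$$g(z')-g(z)-z_3h_2-\tfrac12h_2h_3$$

is the integral of $w_3\,dw_2$ around the loop formed by the two paths from $z^j$ and the segment $[z,z']$. Consider the affine function

$$L(w)=(w-z^j)_3-z_1^j\,(w-z^j)_2.$$

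The forms $w_3\,dw_2$ and $L\,dw_2$ differ by an exact form. We have $|L(z)|\le c_j$, and for $i>j$,

$$|L(z^i)-L(z)|\le c_i+|z_1^i-z_1^j|\,b_i\le3c_j.$$

The same bounds hold for $z'$. Thus $|L|\le4c_j$ on the loop, along which $w_2$ has total variation at most $Cb_j$. Therefore

$$|g(z')-g(z)-z_3h_2|\le|h|^2+Cb_j^{2+\kappa}. \tag{5.2}$$

It remains to bound the separation of $z$ and $z'$ from below. Put $i=j+1$. The point $z$ lies in a core of generation $i$, and $z'$ lies outside the corresponding cell. So either $|h|\ge\varepsilon_ib_i$, or else $|h|<\varepsilon_ib_i$ and $|h_3-z_1^ih_2|\ge\varepsilon_ic_i$. In the second case,

$$|h_3-z_1h_2|\ge\varepsilon_ic_i-\varepsilon_ib_i^2\ge\varepsilon_ic_i/2.$$

Since $\varepsilon_i$ decays only polynomially, the choice of $\kappa$ gives

$$b_j^{2+\kappa}\le C\min\{(\varepsilon_ib_i)^2,(\varepsilon_ic_i)^\gamma\}.$$

Now (5.2) implies (5.1), which in turn implies that $g$ is continuous. ∎

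**Lemma 5.3.** *There are a convex function $\Phi\in C^{1,\alpha}_{\rm loc}(\mathbb R)$, a continuous map $t:\mathcal B\to\mathbb R$, and $c>0$ such that*

$$\Phi(t(a)+h)\ge\Phi(t(a))+ah+c(h^2+|h|^\gamma)\qquad(a\in\mathcal B,\ h\in\mathbb R).$$

*Proof.* For $a\in\mathbb R$, put

$$t(a)=\sum_{j\ge1}2^{-j/\alpha}\lfloor2^ja\rfloor.$$

This function is strictly increasing and unbounded in both directions, and $t(a+2^{-j})-t(a)\ge2^{-j/\alpha}$. Hence its generalized inverse $\tau\mapsto\sup\{a:t(a)\le\tau\}$ is nondecreasing and locally $\alpha$-Hölder continuous. Let $\Phi$ be a primitive of this inverse, so that $\Phi'(t(a))=a$.

Let $a\in\mathcal B$, $a'\in\mathbb R$, and $1\le q<1/\alpha$. The difference $|\lfloor2^ja'\rfloor-\lfloor2^ja\rfloor|$ vanishes if $2^j|a'-a|<\varepsilon_j$, and it is always at most $2^j|a'-a|+1$. So it is at most $2(2^j|a'-a|/\varepsilon_j)^q$. Summing over $j$ gives

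$$|t(a')-t(a)|\le C_q|a'-a|^q.$$

In particular, $t$ is continuous on $\mathcal B$. Taking $q=1$ and $q=1/(\gamma-1)$ and inverting, we get

$$\operatorname{sgn}(h)\big(\Phi'(t(a)+h)-a\big)\ge c\max(|h|,|h|^{\gamma-1}).$$

Integration in $h$ completes the proof. ∎

*Proof of Theorem 5.1. Step 1: the diffusion.* Put

$$E=\{(z,g(z)):z\in E'\}\times[0,1]^{n-4}.$$

Projection along $e_4$ shows that $\mathcal H^{n-1}(E)>0$. Choose $y^\circ\notin E$ with $y_1^\circ=0$. Consider the three systems of vector fields

$$\begin{aligned}
&\text{(a)}\quad\partial_1,\quad\partial_2+x_1\partial_3+x_3\partial_4,\quad\partial_5,\dots,\partial_n;\\
&\text{(b)}\quad\partial_1,\quad x_1^{s-1}\partial_2,\quad x_1^{s-1}\partial_3,\quad\partial_4,\dots,\partial_n;\\
&\text{(c)}\quad\partial_1,\dots,\partial_n.
\end{aligned}$$

Their brackets of length at most $3$, $s$, and $1$, respectively, span $\mathbb R^n$ at every point.

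Take a smooth partition of unity $\chi_a+\chi_b+\chi_c=1$, with $\chi_a$ and $\chi_b$ compactly supported, $\chi_a=1$ near $E$, and $\chi_b=1$ near $y^\circ$. Let the columns of $\sigma$ be the fields of all three systems, each multiplied by its cutoff. At every point some cutoff is positive, so the brackets of length at most $s$ span. Since $\sigma$ is constant outside a compact set, (H$_s$) holds.

On $E$, put

$$p(x)=e_4-x_3e_2,\qquad\ell(x)=e_3-x_1e_2.$$

Both vectors are orthogonal to the fields (a), and $p$ never vanishes. Inequality (5.1) gives (4.2).

*Step 2: the target.* Write $v=(y_2,y_3)$ and $R(v)=\Phi(y_2)+|y_3|^\gamma+y_3^2$. This function is convex and belongs to $C^{1,\alpha}_{\rm loc}$. With a mollifier $\eta$ on $\mathbb R^2$, define

$$S(y_1,v)=\int R(v+y_1^sw)\,\eta(w)\,dw,\qquad T(y)=y_1^2+S(y_1,v)+\sum_{i\ge4}y_i^2.$$

Then $S\in C^{1,\alpha}_{\rm loc}$. By Jensen's inequality $S\ge R$, with equality at $y_1=0$. So Lemma 5.3 gives (4.3) for

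$$y(x)=\big(0,\ t(-x_3),\ 0,\ \tfrac12,\ 0,\dots,0\big).$$

*Step 3: regularity of the running cost.* For small $\varepsilon$, the function $\psi_1$ of (4.4) is supported where $\chi_b=1$. In the variable $y=(x-y^\circ)/\varepsilon$, and off $\{y_1=0\}$, the expression $\mathcal L\psi_1$ is therefore a smooth function of $y$ and of

$$S,\qquad\partial_1S,\qquad\partial_1^2S,\qquad y_1^{2s-2}D_v^2S,\qquad y_1^{s-1}D_vS. \tag{5.3}$$

We show that all five extend to functions in $C^{1,\beta-1}_{\rm loc}$. They are smooth for $y_1\ne0$, so it suffices to work on a bounded set with $|y_1|\le1$.

Put $\varrho=|y_1|^s$. To estimate derivatives of $S$, subtract from $R$ its affine Taylor polynomial at $v$, which mollification reproduces, and differentiate the kernel. This gives

$$|\partial_1^iD_v^jS|\le C\varrho^{1+\alpha-j}|y_1|^{-i}=C\varrho^{\beta-j}|y_1|^{2-i}\qquad\text{if }i\ge1\text{ or }j\ge2. \tag{5.4}$$

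Next, any function $U$ satisfying

$$|U|\le C\varrho^{\beta-1},\qquad|DU|\le C\varrho^{\beta-2} \tag{5.5}$$

is $(\beta-1)$-Hölder continuous. Indeed, for two points whose distance is less than half the larger of their values of $\varrho$, use the second bound. For other pairs, use the first.

By (5.4), the middle three functions in (5.3) vanish continuously on $\{y_1=0\}$, and their gradients satisfy (5.5). The gradient of the last function is

$$(s-1)y_1^{s-2}D_vS\otimes e_1+y_1^{s-1}DD_vS.$$

Its first term is $\alpha$-Hölder continuous, and its second satisfies (5.5). Since $\alpha>\beta-1$, all five functions have the claimed regularity. Thus $\mathcal L\psi_1$ extends to a compactly supported function in $\mathrm{Lip}_\beta$.

To see that $\psi_1\in\mathcal D$, replace $R$ by its mollifications. The resulting versions of $\psi_1$ are smooth, have a common compact support, and converge uniformly. The estimates above hold uniformly for them. So their images under $\mathcal L$ are equicontinuous and converge off $\{y_1=0\}$, hence uniformly.

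Proposition 4.4 now gives $B$ and a bounded $f\in\mathrm{Lip}_\beta$ with $E\subset\Sigma\cap\partial\mathcal C$. ∎

**Remark 3.** Large sets on which a hypersurface is tangent to a nonintegrable plane field go back to Alberti [1] and Balogh [2]. The sets $E_\lambda$ in section 4 are a variant of Balogh's $C^{1,1}$ examples in the Heisenberg group. He also constructed $C^{1,\alpha}$ surfaces with tangency sets of positive measure. An isotropic Hölder bound is not enough for Lemma 4.3, which needs a quadratic error in the directions of the noise. The slanted cells of Lemma 5.2 provide that.

**Remark 4.** The transaction costs in Theorems 4.2 and 5.1 are built for the purpose and are not claimed to be convex. We do not determine the largest dimension of $\Sigma$ for the particular cost $K+k|\xi|$, nor whether the exponent in Theorem 3.1 can be lowered when $n\le3$.

## Appendix. Quoted results

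In (Q1) and (Q2), assume (A1) and (H$_s$).

**(Q1) Gradient bounds** [18, 17]. For bounded continuous $\varphi$ and $0<t\le1$,

$$\|\sigma_{I_1}\cdots\sigma_{I_j}P_t\varphi\|_\infty\le Ct^{-(|I_1|+\dots+|I_j|)/2}\|\varphi\|_\infty.$$

Each $\partial_i$ is a combination of the $\sigma_I$, $|I|\le s$, with coefficients in $C_b^\infty$. Hence $\|D^2P_t\varphi\|_\infty\le Ct^{-s}\|\varphi\|_\infty$.

**(Q2) Interior regularity.** A continuous viscosity solution of $\mathcal Lw=f$ is a distribution solution [14]. A distribution solution of $\mathcal Lv=0$ in a ball of radius $\rho$ is smooth [13], and on the concentric ball of radius $\rho/2$ it satisfies $|D^2v|\le C_\rho\sup|v|$. The constant comes from the subelliptic estimates [16]. It depends on the operator only through $r$, $s$, the constant in (H$_s$), and bounds on finitely many derivatives of the coefficients. In particular, it does not depend on the center of the ball.

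**(Q3) Semiconcave functions** [6, Chapters 2 and 3]. A log-semiconcave function $\varphi$ is semiconcave with modulus $C\omega(\rho)/\rho$. Each $D^+\varphi(x)$ is nonempty, compact, and convex. A vector $p$ belongs to it if and only if

$$\varphi(x+h)\le\varphi(x)+p\cdot h+C\omega(|h|)\quad\text{for all }h,$$

with $C$ independent of $x$ and $p$. The function is differentiable at $x$ exactly when $D^+\varphi(x)$ is a singleton, and its gradient is continuous on the set of such points.
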